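# Divergence and an exponential particle threshold for the Rao–Blackwellized filter of a switching battery model

Claude

*Autonomous unpublished manuscript*

## Abstract

The state of charge of a battery can be modelled as an integrator whose drift and sensor noise are switched by a hidden Markov chain. Simulations suggest that a Rao–Blackwellized particle filter tracks it with about ten particles. We bound the number $N$ of particles needed, from above and below. We assume a constant current, positive transition probabilities, and a voltage slope and a process noise $\sigma$ common to all regimes. We also assume that the drifts are not all equal and that a unique noisiest regime has the largest or smallest drift. With two regimes, this last assumption only asks that the drifts differ and the noise levels differ.

The optimal filter has a bounded mean squared error. If $\sigma=0$, the particle filter nevertheless diverges almost surely for every $N$, and tracking for $T$ steps takes $T^{\Theta(1)}$ particles. If $\sigma>0$ is small, its long-run error has order $1/\sigma$ unless $N\ge\exp(c\,\sigma^{-1}\log\sigma^{-1})$. Conversely, $N\ge\exp(C\,\sigma^{-1}\log\sigma^{-1})$ gives a time-averaged mean squared error bounded independently of $\sigma$.

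*Keywords:* Switching Markov state-space model, Particle filter, Filter divergence, Metastability, State of charge

## 1. Introduction

A switching Markov state-space model is a linear Gaussian system whose coefficients are chosen by a hidden Markov chain. Its optimal filter is a mixture of Kalman filters, one for each regime path. The Rao–Blackwellized particle filter [2, 3] keeps only $N$ of these paths. The paper [1] applies it to a battery, modelled as an integrator with a small process noise. It concludes from a simulation of 500 steps that $N\simeq10$ is enough for embedded use.

An embedded filter runs for a long time, which raises three questions. We answer them for the battery model of [1] with $\kappa$ regimes, constant current, common slope, common process noise $\sigma$ and positive transition probabilities. We assume that the drifts are not all equal and that the unique noisiest regime has an extreme drift. Write $\Lambda=\sigma^{-1}\log\sigma^{-1}$.

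1. **Stability:** Does some fixed $N$ keep the error bounded? Not if $\sigma=0$. For every $N$, the error almost surely grows linearly (Theorem 1).
2. **Finite horizon:** How many particles are needed for $T$ steps? If $\sigma=0$, a positive power of $T$ is necessary (Theorem 1), and $T^{6\kappa+36}$ is sufficient for large $T$ (Theorem 3).
3. **Long run:** How many are needed when $\sigma>0$ is small? With $N\le e^{c\Lambda}$, the error settles at order $1/\sigma$ (Theorem 2). With $N\ge e^{C\Lambda}$, the time-averaged mean squared error is bounded independently of $\sigma$ (Theorem 4).

The mechanism is as follows. A particle far from the state attributes its residual to sensor noise, so it chooses the noisiest regime. On one side of the state, the drift of that regime carries it further away. We show that the whole population enters this trap at a rate that is only polynomially small in $N$. It then stays for a time $e^{\Theta(\Lambda)}$.

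Positive results on long-run particle filtering rely on strong mixing [4], on ergodicity and tightness [5], or on drift and local minorization conditions [6, 7]. They do not give the dependence on $\sigma$ for a switching integrator.

The closest negative result that we know is due to Caffarel, Del Moral and de Montella [8]. They prove divergence for every $N$ in a Feynman–Kac model with a fixed quadratic potential and unstable linear dynamics, and they remove it by guiding the proposal. Experiments in [9] on such divergence show escape times exponential in $N$. In our setting the data come from the model, the proposal is already locally optimal, and the escape time is polynomial.

Other known lower bounds grow much more slowly with the horizon. For the models of [10, 11], order $\log T$ particles are necessary and sufficient. The bound of [12] for myopic filters has order $\log T/\log\log T$. We know of no earlier exponential threshold for the Rao–Blackwellized filter.

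Our upper bounds use the standard martingale decomposition of particle estimates (see [13]) and Shtarkov's integral of the maximal likelihood [14]. Comparing entry and exit times of a trap is the usual argument in metastability.

Section 2 presents the model and the filter. Section 3 shows how the filter loses the state. Sections 4 and 5 give the lower and upper bounds, and Section 6 discusses their scope.

## 2. The switching battery model and its particle filter

### 2.1. Model

Take the battery model [1, eq. (41)] with a constant current, a common nonzero voltage slope and a common process noise. Dividing the voltage by the slope gives, for $t\ge1$,

$$X_t=X_{t-1}+b(S_t)+\omega_t,\qquad Y_t=X_t+d(S_t)+\varepsilon_t. \tag{1}$$

The chain $S_t$ has $\kappa$ states, initial law $\Pi$ and transition probabilities $P(i,j)\ge p>0$. The initial state $x_0$ is known. The noises are $\omega_t=\sigma g_t$ and $\varepsilon_t=\sqrt{r(S_t)}\,g'_t$, with all $r(s)>0$. The variables $g_t,g'_t$ are independent standard Gaussians, independent of the chain.

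**Assumption A.** One regime has a strictly larger sensor variance than all the others. Its drift is the largest or the smallest of the drifts, and the drifts are not all equal.

Label this regime 1, and label 2 a regime with the opposite extreme drift. Subtracting $t\,b(2)$ from $X_t$ and $Y_t$ and rescaling, possibly by a negative factor, we may assume

$$b(1)=1,\qquad b(2)=0,\qquad 0\le b(s)\le1 .$$

This multiplies $\sigma$ by a constant. Put $h=b+d$, $r_1=r(1)$ and $V=\max_s\{d(s)^2+r(s)\}$. The estimate $Y_t$ has mean squared error at most $V$, and hence so does the optimal filter.

Throughout, $c$ and $C$ are positive constants that depend only on $(\kappa,P,b,d,r)$ and may change from line to line. We take $\sigma$ below a small constant. The history of the signal and the algorithm up to time $t$ is $\mathcal F_t$.

### 2.2. Particle filter

A particle is a Kalman state $z=(m,q,s)$, made of a mean, a variance and the last regime. For a new regime $j$, put $v=q+\sigma^2+r(j)$ and $K=(q+\sigma^2)/v$. Define

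$$w_t(z,j)=P(s,j)\,\mathcal N\big(Y_t;\,m+h(j),\,v\big),\qquad W_t(z)=\sum_j w_t(z,j).$$

The *child* of $z$ under $j$ is $\big(m+b(j)+K(Y_t-m-h(j)),\ Kr(j),\ j\big)$. The filter of [1, Sections 4.2 and 6] is the following.

> **Algorithm 1.** Start from $N$ particles $(x_0,0,s^i)$, with the $s^i$ drawn independently from $\Pi$. At each time $t$:
> 1. Each particle $z^i$ independently draws $j$ with probability $w_t(z^i,j)/W_t(z^i)$ and is replaced by its child.
> 2. Select $N$ particles among the children, using normalized weights $\hat w_i\propto W_t(z^i)$.
> 3. Output the average $\hat x_t$ of their means.

We need one property of the selection. For any numbers $f_i$ attached to the children, their average over the selected particles must have conditional mean $\sum\hat w_if_i$ and conditional variance at most $N^{-1}\sum\hat w_if_i^2$. Multinomial selection, used in [1], has this property. So do residual and stratified selection [15].

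If a set of children has $\mu>0$ selected copies on average, the Paley–Zygmund inequality then gives

$$\mathbb P(\text{more than }\mu/2\text{ copies})\ge\min(1,\mu)/8. \tag{2}$$

Let $\bar W_k$ be the average of the $N$ weights $W_k(z^i)$. A *lineage* is a starting particle $i$ together with regimes $j_1,\dots,j_n$. Fix the starting particles and the observations. By induction on $n$, every function $F$ of lineages satisfies

$$\mathbb E\Big[\prod_{k=1}^n\bar W_k\cdot\frac1N\sum_{\text{final particles}}F\Big]=\frac1N\sum_{\text{all lineages}}F\prod_{k=1}^n w_k . \tag{3}$$

### 2.3. Elementary bounds

The *error* of a particle at time $t$ is $e=m-X_t$. Put $\eta_t=Y_t-X_{t-1}=h(S_t)+\omega_t+\varepsilon_t$. A particle with error $e$ at time $t-1$ has, under regime $j$, a child with error

$$e'=(1-K)e+b(j)-b(S_t)+K(\eta_t-h(j))-\omega_t. \tag{4}$$

**Gains.** The variance update $q'=q+\sigma^2-(q+\sigma^2)^2/v$ is increasing in $q$. It preserves the inequality $q\le\sigma\sqrt{r_1}$, and it adds at least $\sigma^2/2$ when $q\le c\sigma$. Therefore $K\le\bar K:=C\sigma$ at all times. If $\sigma>0$, then $q\ge c\sigma$ from time $1/\sigma$ on, and all later gains satisfy $K\ge c\sigma$. In particular, (4) gives

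$$e\ge\lambda\ \Longrightarrow\ e'\ge\lambda-\bar K\lambda_++b(j)-b(S_t)-C\sigma(|\eta_t|+1)-|\omega_t|. \tag{5}$$

**Largest error.** Let $M_t$ be the largest $|e|$ over the Kalman filters of all regime paths. By (4),

$$M_t\le M_{t-1}+C+C\sigma(|g_t|+|g'_t|).$$

After time $1+1/\sigma$, the same holds with $(1-c\sigma)M_{t-1}$ in place of $M_{t-1}$. So $M_t$ is bounded by a weighted sum of the increments, with total weight at most $C/\sigma$. By convexity, for $\sigma>0$ and all $t,x\ge0$,

$$\mathbb P(M_t>C/\sigma+x)\le2e^{-cx^2},\qquad \mathbb E M_t^4\le C\sigma^{-4}. \tag{6}$$

**Weights.** Call $x=|e-\eta_t|$ the *apparent distance* of a particle at step $t$. Its residual under regime $j$ has absolute value $x+O(1)$. Its predictive variance is $r(j)+O(\sigma)$, and is largest, by a constant margin, for $j=1$. Hence

$$\mathbb P(\text{it draws }j\ne1)\le Ce^{-cx^2},\qquad W_t(z)\le Ce^{-cx^2}. \tag{7}$$

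For $a\ge1$ with $\sigma a\le1$, we also have

$$x\le a\ \Rightarrow\ w_t(z,1)\ge e^{-a^2/(2r_1)-Ca},\qquad x\ge a\ \Rightarrow\ w_t(z,j)\le e^{-a^2/(2r(j))+Ca}. \tag{8}$$

Finally, call step $t$ a *$(j,y)$-step* if $S_t=j$, $|\eta_t-y|\le1$ and $|\omega_t|\le\sigma$. Given $\mathcal F_{t-1}$, this has probability at least $ce^{-Cy^2}$.

## 3. Loss of the state

Let $\ell_t$ be the smallest signed error among the particles, so that $\hat x_t-X_t\ge\ell_t$. We estimate the probability that $\ell_t$ becomes large.

In this section $L$ is any number such that

$$L\ge L_0,\qquad \log N\le L,\qquad \sigma\le L^{-2/3}, \tag{9}$$

where $L_0$ is a large constant. We put $R=\rho\sqrt L$, with the constant $\rho$ fixed below. Taking $L_0$ large makes $\sigma R$ as small as we wish.

### 3.1. Case of a large error

Call step $t$ *regular* if $|\eta_t|\le R/2$, $|\omega_t|\le\sigma R$, and every particle with $|e|\ge R-1$ draws regime 1. By (7), a step fails to be regular with conditional probability at most $CNe^{-cR^2}$. We fix $\rho$ so that this is at most $e^{-L}$. The same bound holds conditionally on the step being a $(2,0)$-step.

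Suppose that $|\ell_{t-1}|\ge R$ and that the step is regular. Particles with error at most $\ell_{t-1}+1$ then draw regime 1. Apply (5) to them with $\lambda=\ell_{t-1}$, and to the others with $\lambda=\ell_{t-1}+1$. This gives

$$\ell_t\ge\ell_{t-1}-\bar K(\ell_{t-1})_++\mathbf 1\{S_t=2\}-C\sigma R. \tag{10}$$

In particular, if also $\bar K\ell_{t-1}\le1/4$, then $\ell$ rises by at least $1/2$ with conditional probability at least $c$.

### 3.2. Case of a moderate error

Now suppose that the current value $\ell$ satisfies $|\ell|<R$. Some particles may then draw any regime, and selection favours those that stay near the state. We show that they can all be lost at an affordable cost.

Put $a_0=\rho'L^{1/3}$, with the constant $\rho'$ fixed below. We have $3a_0\le R$ when $L_0$ is large. Let $y=0$ if $|\ell|\ge a_0$, and $y=-2a_0$ otherwise. Put

$$a=|\ell-y|,\qquad n=\lfloor\theta a\rfloor,$$

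where $\theta\le1/2$ is a small constant. Note that $\max(|\ell|,a_0)\le a\le R$.

We require the next $n$ steps, numbered $k=1,\dots,n$, to be $(2,y)$-steps. We condition on the signal and the observations during these steps, so that only the randomness of the algorithm remains. As $\sigma R$ is small, (4) and (5) give

$$|e'-e-b(j)|\le\tfrac1{10}\ \text{ if }|e|\le3R,\qquad e'\ge\lambda+b(j)-\tfrac1{10}\ \text{ if }e\ge\lambda\text{ and }\lambda\le3R. \tag{11}$$

**The average weights are not too small.** Let $G_k$ be the set of particles after step $k$ with $|e-y|\le a+2k$. The set $G_0$ is nonempty. By (11), selected children of members of $G_{k-1}$ belong to $G_k$.

By (8), members of $G_{k-1}$ have weight at least

$$u_k=\exp\big(-(a+2k)^2/(2r_1)-Ca\big),$$

and the other particles have weight at most $e^{Ca}u_k$. Let $\mu_k$ be the expected number of selected children of $G_{k-1}$. If $G_{k-1}$ is nonempty, then

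$$\mu_k\ge|G_{k-1}|\,u_k/\bar W_k\qquad\text{and}\qquad\mu_k\ge\frac{Nu_k}{u_k+Ne^{Ca}u_k}\ge\tfrac12e^{-Ca}.$$

By (2), the event $E=\{|G_k|>\mu_k/2\text{ for all }k\le n\}$ has probability at least $e^{-Can}$. On $E$ we have $N\ge|G_n|\ge2^{-n}\prod u_k/\bar W_k$, so

$$\prod_{k=1}^n\bar W_k\ge\frac1N\exp\Big(-\frac{n(a+2n)^2}{2r_1}-Can\Big). \tag{12}$$

**Slow lineages die out.** Call a lineage *slow* if its final error is less than $\ell+n/4$. Its initial error is at least $\ell$. The second part of (11) has three consequences for a slow lineage:

- It uses regime 1 at most $n/4+n/10<n/2$ times.
- Its error is never below $\ell-n/10$.
- Its error is never above $\ell+n/2$, since it could not come back in time.

Its apparent distance is therefore always at least $a-n$. Put $\delta=\frac14\big(1/\max_{j\ne1}r(j)-1/r_1\big)$, which is positive by Assumption A. By (8),

$$\prod_{k=1}^n w_k\le\exp\Big(-n(a-n)^2\Big(\frac1{2r_1}+\delta\Big)+Can\Big).$$

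Apply (3) to the indicator of slow lineages, of which there are at most $N\kappa^n$. If a slow lineage is present at the end, its share of the population is at least $1/N$. Markov's inequality and (12) give

$$\mathbb P(E\text{ and a slow lineage is present})\le N^2\exp\Big(Can+\frac{n\,[(a+2n)^2-(a-n)^2]}{2r_1}-\delta n(a-n)^2\Big).$$

For $\theta$ small, the right side is at most $\exp(2L+Can-\delta na^2/2)$. Since $na^2\ge\theta\rho'^3L/2$, we can fix $\rho'$ and then $L_0$ so that it is at most $\exp(-\delta na^2/4)$ and at most $\mathbb P(E)/2$.

We now include the probability of the $n$ prescribed steps. With probability at least $\exp(-Ca^2-Cy^2a)$, the block raises $\ell$ by at least

$$n/4\ge c\max(|\ell|,a_0).$$

### 3.3. Case of an arbitrary starting point

Use Section 3.1 whenever $|\ell|\ge R$, and a block of Section 3.2 whenever $|\ell|<R$. As long as these attempts succeed, $\ell$ increases.

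At most $C$ blocks start in $(-a_0,a_0)$. Each has probability at least $e^{-Ca_0^3}\ge e^{-CL}$. At most $C$ blocks start in each dyadic range $\pm[2^ia_0,2^{i+1}a_0)$, and for these $y=0$. Over all blocks, we thus have $\sum a\le CR$ and $\sum a^2\le CR^2\le CL$. Multiplying the conditional probabilities gives the following proposition.

**Proposition 1.** *Assume (9), and let $U\ge R$ satisfy $\bar KU\le1/4$. Start from any configuration with smallest error $\ell$, and put $\ell_-=\max(-\ell,0)$. With conditional probability at least $\exp(-C(L+U+\ell_-))$, the smallest error reaches $[U,\infty)$ within $C(U+\ell_-)$ steps.*

## 4. Lower bounds on the number of particles

### 4.1. Case without process noise

Let $\sigma=0$ and $L=\max(L_0,\log N)$. We always have $\ell_t\ge\ell_{t-1}-1$. Together with (10), this gives, for $\gamma=p/2$,

$$\mathbb E[e^{-\ell_t}\mid\mathcal F_{t-1}]\le\big(1-p(1-e^{-1})+e^{1-L}\big)e^{-\ell_{t-1}}\le(1-\gamma)e^{-\ell_{t-1}}\quad\text{if }|\ell_{t-1}|\ge R. \tag{13}$$

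So, if $\ell_t\ge R$, the process $e^{\gamma k-\ell_{t+k}}$ stopped when $\ell$ falls below $R$ is a supermartingale. The maximal inequality gives

$$\mathbb P(\ell_{t+k}\le R+\gamma k\text{ for some }k\ge0\mid\mathcal F_t)\le e^{R-\ell_t}. \tag{14}$$

This bound is trivially true when $\ell_t<R$.

Consider a visit of $\ell$ to $(-R,R)$. Apply Proposition 1 with $U=R+1$, and then (14). With conditional probability at least $e^{-CL}$, no further visit occurs more than $CR$ steps later. The expected total number of visits is therefore at most $e^{CL}$.

By (13),

$$\mathbb Ee^{-\ell_t}\le(1-\gamma)\,\mathbb Ee^{-\ell_{t-1}}+e^{R+1}\,\mathbb P(|\ell_{t-1}|<R).$$

Summing over $t$ gives $\sum_t\mathbb Ee^{-\ell_t}\le e^{CL}$. For each $T$, some $t\le T/2$ thus satisfies $\mathbb Ee^{-\ell_t}\le2e^{CL}/T$. Apply (14) at this time. Outside an event of probability $e^{CL}/T$, we get $\ell_n\ge\gamma n/2$ for all $n\ge T$. We have proved the following.

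**Theorem 1.** *Consider model (1) under Assumption A, with $\sigma=0$. For all $N,T\ge1$,*

$$\mathbb P\big(|\hat x_t-X_t|\ge ct\ \text{ for all }t\ge T\big)\ge1-CN^C/T .$$

*In particular, for every $N$, Algorithm 1 diverges almost surely.*

### 4.2. Case of a small process noise

Let $\sigma\to0$ and $N\le e^{\alpha\Lambda}$, where $\alpha\le1$ is a small constant fixed below. Put $U=\sigma^{-4/5}$. All $o(1)$ terms are uniform in $N$ and $t$.

**Time spent in the trap.** Use Section 3.1 with $L=\Lambda$, so that $R=\rho\sqrt\Lambda$. Let $\tau$ be a stopping time with $\ell_\tau\ge U$, and set

$$z_k=(1-\bar K)^kU+\sum_{i=1}^k(1-\bar K)^{k-i}\mathbf 1\{S_{\tau+i}=2\}-C_1R .$$

For a suitable constant $C_1$, (10) shows that $\ell_{\tau+k}\ge z_k$ as long as the steps are regular and the earlier $z_i$ are at least $R$.

Put $n_1=\lfloor\log(1/\sigma)/(8\bar K)\rfloor$. Then $n_1$ has order $\Lambda$, and $(1-\bar K)^{n_1}\ge\sigma^{1/4}$. For $k\le n_1$,

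$$z_k\ge\sigma^{-11/20}-C_1R\ge R .$$

For $k>n_1$, suppose that regime 2 occurs at least $pn_1/2$ times in the last $n_1$ steps. Then

$$z_k\ge\sigma^{1/4}pn_1/2-C_1R\ge R .$$

By Hoeffding's inequality, this supposition fails with probability at most $e^{-c_1\Lambda}$. Here $c_1\le1$ is a constant that does not depend on $\alpha$.

Put $T_1=\lceil e^{c_1\Lambda/2}\rceil$. By a union bound, with probability $1-o(1)$ we have $\ell_{\tau+k}\ge z_k$ for all $k\le T_1$.

**Time needed to enter it.** Fix $t\ge T_1$. By (6), with probability $1-o(1)$ we have $M_u\le C/\sigma$ for every $u\in[t-T_1,t]$.

Apply Proposition 1 with $L=\alpha\Lambda$. From any time with $M_u\le C/\sigma$, the level $U$ is reached within $C/\sigma$ steps with probability at least

$$\exp(-C\alpha\Lambda-C/\sigma).$$

We fix $\alpha$ so that this exceeds $T_1^{-1/2}$ for small $\sigma$. The interval $[t-T_1,\,t-T_1/2]$ has room for $c\sigma T_1$ disjoint attempts. With probability $1-o(1)$, it therefore contains a time at which $\ell\ge U$. Let $\tau$ be the first such time.

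With probability $1-o(1)$, regime 2 occurs at least $p/(4\bar K)$ times in the $\lfloor1/\bar K\rfloor$ steps up to $t$. Each occurrence contributes at least $1/4$ to $z_{t-\tau}$. Hence $\ell_t\ge z_{t-\tau}\ge c/\sigma$, which proves the following.

**Theorem 2.** *Consider model (1) under Assumption A, with $\sigma>0$ small enough. If $N\le e^{c\Lambda}$, then at every time $t\ge e^{C\Lambda}$,*

$$\mathbb P\big(|\hat x_t-X_t|\ge c/\sigma\big)\ge1/2 .$$

By (6), the order $1/\sigma$ is the worst that the filter can reach.

### 4.3. Other selection rules

The property required of the selection was used only in Section 3.2. That section can be replaced by a cruder argument.

When $|\ell|<R$, ask for a $(2,-3R)$-step. Every apparent distance is then at least $R$. By (5) and (7), $\ell$ rises by $1/2$ with probability at least $e^{-CR^2}$. Proposition 1 follows with $L^{3/2}$ in place of $L$ in the exponent.

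So suppose that step 1 of Algorithm 1 is kept, while the children are selected and averaged by any rule, or never resampled at all. Under the same model assumptions, the filter still diverges almost surely when $\sigma=0$. The conclusion of Theorem 2 also still holds for $N\le\exp(c\Lambda^{2/3})$.

## 5. Upper bounds on the number of particles

### 5.1. Finite horizon

Let $\nu$ be a probability on finitely many Kalman states. Let $\mathbb P_\nu$ be model (1) started by drawing $(m,q,s)$ from $\nu$ and setting $X_0\sim\mathcal N(m,q)$ and $S_0=s$. Write $\bar x_t=\mathbb E_\nu[X_t\mid Y_{1:t}]$. For a large horizon $T$, we consider two cases.

- **(i)** $\sigma=0$, and $\nu$ and the particles are initialized as in Algorithm 1.
- **(ii)** $\sigma\ge1/T$, and $\nu$ is the empirical law of the initial particles. Their means lie in an interval of length $2T$, and their variances are at most $\sigma\sqrt{r_1}$.

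Let $\mathcal Z_t$ be the finite set of Kalman states reachable at time $t$, and let $D_t$ be the diameter of their means. The recursion for $M_t$ gives $\mathbb E_\nu D_t\le CT$ for $t\le T$.

Define $Q_tf(z)=\sum_jw_t(z,j)f(\text{child of }z\text{ under }j)$. The exact filter on $\mathcal Z_t$ is $\pi_t\propto\nu Q_1\cdots Q_t$. The function $\beta_{t,n}=Q_{t+1}\cdots Q_n1$ is the density of $Y_{t+1:n}$ given the Kalman state at time $t$. Put

$$B_{t,n}=\max_{\mathcal Z_t}\beta_{t,n}\big/\pi_t(\beta_{t,n}),\qquad B_{n,n}=1 .$$

**Size of the likelihood ratios.** The denominator of $B_{t,n}$ is the predictive density. Hence, for $t<n$,

$$\mathbb E_\nu[B_{t,n}\mid Y_{1:t}]=\int\max_{z\in\mathcal Z_t}\beta_{t,n}(z)\,dy_{t+1:n}.$$

In case (i), a mean is determined by the number of visits to each regime. The integral is thus at most $|\mathcal Z_t|\le\kappa(T+1)^\kappa$.

In case (ii), the future depends on $z$ only through $(X_{t+1},S_{t+1})$. The integral is thus at most

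$$\sum_j\int\max_{z\in\mathcal Z_t}\mathcal N(x;\,m+b(j),\,q+\sigma^2)\,dx\le\kappa(1+D_t)/\sigma,$$

because the variances lie in $[\sigma^2,1]$.

In both cases, all the $B_{t,n}$ and $D_t$ with $t\le n\le T$ are at most $B=2T^{\kappa+5}$, outside an event of probability $1/(2T)$. This follows from Markov's inequality applied to their sum. Fix observations for which these bounds hold.

**Monte Carlo error.** Let $\pi_t^N$ be the empirical law of the particles, and put $Z_t=\bar W_1\cdots\bar W_t/(\nu Q_1\cdots Q_t1)$. For $|f|\le1$, the process

$$t\mapsto Z_t\,\pi_t^N(Q_{t+1}\cdots Q_nf)\big/\pi_t(\beta_{t,n}),\qquad0\le t\le n,$$

is a martingale with mean $\pi_n(f)$. Its initial variance is at most $B^2/N$.

For any function $g$, the regime draws and the selection each contribute at most $\|W_t\|_\infty^2\|g\|_\infty^2/N$ to the conditional variance of $\bar W_t\pi_t^N(g)$. The norms are taken over the reachable states. The martingale increment at time $t$ therefore has conditional variance at most

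$$2Z_{t-1}^2B_{t-1,t}^2B_{t,n}^2/N\le2Z_{t-1}^2B^4/N .$$

Assume $N\ge6TB^4$. Taking $f=1$ shows by induction that $\mathbb EZ_t^2\le2$ for $t\le T$. Hence

$$\mathbb E\big(Z_n\pi_n^N(f)-\pi_n(f)\big)^2\le6TB^4/N .$$

Now write $\pi_n^N(f)-\pi_n(f)=[Z_n\pi_n^N(f)-\pi_n(f)]-(Z_n-1)\pi_n^N(f)$. Take for $f$ the Kalman mean, centred and divided by $B$. We obtain

$$\mathbb E(\hat x_n-\bar x_n)^2\le24TB^6/N .$$

Chebyshev's inequality and a union bound over $n\le T$ give the following.

**Theorem 3.** *Consider model (1) in case (i) or (ii), with $T\ge C$. If $N\ge T^{6\kappa+36}$, then*

$$\mathbb P_\nu\Big(\max_{t\le T}|\hat x_t-\bar x_t|>1/T\Big)\le1/T .$$

We also need the error relative to the state. Put $\xi_t=(Y_t-X_t)^2$ and $\bar\xi_t=\mathbb E_\nu[\xi_t\mid Y_{1:t}]$. Jensen's inequality gives $(\bar x_t-Y_t)^2\le\bar\xi_t$.

Both sequences have bounded second moments. Their conditional means are at most $V$, given the full past for $\xi_t$ and the past observations for $\bar\xi_t$. By Chebyshev's inequality for martingales, each time average is at most $2V$ outside an event of probability $C/T$. Under the assumptions of Theorem 3, it follows that

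$$\mathbb P_\nu\Big(\frac1T\sum_{t=1}^T(\hat x_t-X_t)^2>12V+3\Big)\le C/T. \tag{15}$$

### 5.2. Recovery of the state

From now on, $\sigma>0$ is small and $L=\log N\ge\Gamma\Lambda$, where $\Gamma$ is a large constant. For small $\sigma$, this implies $\sigma^{-1}\log L\le2L/\Gamma$. Put $T=\lfloor N^{1/(6\kappa+36)}\rfloor$.

Start at a time $u\ge1/\sigma$ with $M_u\le L$. We show that many particles can be brought back near the state at a small cost.

On a $(j,0)$-step, the last two terms of (4) add up to at most $C\sigma\le KA_0$ in absolute value, for a constant $A_0\ge1$. Thus $|e'|\le|e|+2$. Whatever regime the particle draws, we also have

$$e'-A_0\le(1-K)(e-A_0)\ \text{ if }S_t=1,\qquad e'+A_0\ge(1-K)(e+A_0)\ \text{ if }S_t=2 .$$

**One particle near the state.** Put $A=A_0+1$ and $n_2=\lceil C\sigma^{-1}\log L\rceil\le CL/\Gamma$. After $n_2$ consecutive $(1,0)$-steps, all errors lie in $[-3L,A]$.

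Continue with $(2,0)$-steps until some particle has error at least $-A$. This takes at most $n_2$ steps. That particle has error at most $A$: either no step was needed, or its parent had a negative error.

**Many particles near the state.** Take $n_3=\lceil\epsilon L\rceil$ further $(2,0)$-steps, where $\epsilon$ is a small constant. Let $G_k$ now be the set of particles with $|e|\le A$ after the $k$th of these steps.

A member of $G_{k-1}$ has $w(z,2)\ge c$, and its child under regime 2 again satisfies $|e|\le A$. All weights are at most $C$. So, with probability at least $c$, a fixed positive proportion of $G_{k-1}$ draws regime 2. By (2), with conditional probability at least $c$,

$$|G_k|\ge\max\big(1,\ c|G_{k-1}|/\bar W_k\big).$$

If this happens at all $n_3$ steps, then $N\ge c^{n_3}/\prod\bar W_k$. Hence $\bar W_k\ge ce^{-1/\epsilon}$ for some $k$. By (7), just before that step at least $c_\epsilon N$ particles have $|e|\le C_\epsilon$, for constants that depend also on $\epsilon$.

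Call a time *good* if it has this last property and satisfies $M\le T$. The construction lasts at most $3L$ steps, during which $M\le7L\le T$. It produces a good time with probability at least $\exp(-C(\epsilon+1/\Gamma)L)$, where $C$ does not depend on $\epsilon$ or $\Gamma$. We fix $\epsilon$ and $\Gamma$ so that this probability is at least $T^{-1/4}$.

### 5.3. Long run

Fix $t_0\ge1/\sigma$. By (6), $M_u\le L$ throughout $[t_0,t_0+\sqrt T]$, outside an event of probability $C\sqrt Te^{-cL^2}$. This interval has room for $c\sqrt T/L$ recovery attempts. With probability at least $1-T^{-1/2}$, it therefore contains a good time. Let $\tau$ be the first one.

Condition on $\mathcal F_\tau$, and let $\nu$ be the empirical law of the particles. For a particle with $|m-X_\tau|\le C_\epsilon$, we have $c\sigma\le q\le C\sigma$, and so

$$\sup_x\frac{\mathcal N(x;X_\tau,\sigma^2)}{\mathcal N(x;m,q+\sigma^2)}=\sqrt{1+q/\sigma^2}\,\exp\frac{(m-X_\tau)^2}{2q}\le e^{C/\sigma}.$$

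Such particles carry mass at least $c_\epsilon$, and all transition probabilities are at least $p$. The true conditional law of $(X_{\tau+1},S_{\tau+1})$ is therefore at most $e^{C/\sigma}$ times its law under $\mathbb P_\nu$. Given that pair, the signal, the observations and the algorithm evolve in the same way under both laws.

So (15) applies, up to this factor. The average squared error over $(\tau,\tau+T]$ exceeds $12V+3$ with probability at most

$$Ce^{C/\sigma}/T\le T^{-1/2},$$

since $\log T\ge c\Lambda$.

Before time $t_0+\sqrt T$, and on the two exceptional events, we bound the error by $M_t$. By (6) and the Cauchy–Schwarz inequality,

$$\frac1T\sum_{t=t_0+1}^{t_0+T}\mathbb E(\hat x_t-X_t)^2\le12V+3+C\sigma^{-2}T^{-1/4}\le12V+4 .$$

Averaging over consecutive windows gives the last result.

**Theorem 4.** *Consider model (1) under Assumption A, with $\sigma>0$ small enough. If $N\ge e^{C\Lambda}$, then*

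$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E(\hat x_t-X_t)^2\le C .$$

*By Theorem 2, the least $N$ that achieves this bound satisfies*

$$\log N=\Theta\big(\sigma^{-1}\log\sigma^{-1}\big)\qquad(\sigma\to0).$$

## 6. Discussion

For model (1) under Assumption A, the finding $N\simeq10$ of [1] cannot be turned into a long-run guarantee that is uniform in the process noise. Neither can any number of particles polynomial in $1/\sigma$. The failure occurs with a scalar state, two regimes, known parameters and the locally optimal proposal. Below the threshold, the filter does much worse in the long run than reading the sensor directly.

The simulated model of [1, Table 1] has the features that create the trap. Its process variance is $10^{-4}$, its sensor variances are $20$, $1$ and $1$, and its noisiest regime has the smallest drift coefficient. However, its slopes depend on the regime and its input varies, so our theorems do not cover it literally. Our constants are not explicit either, and nothing here contradicts an experiment of 500 steps.

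The bounds determine the order of $\log N$, but not its leading constant. Theorem 4 gives a bounded long-run error rather than the optimal one. For arbitrary selection rules, we prove only the weaker lower bound of Section 4.3. Regime-dependent slopes and varying currents remain open.

## References

[1] The source manuscript on switching Markov state-space models and battery state of charge, treating identifiability, parameter inference, order selection and online state inference. Its title and authors are omitted in the copy used here. See also J. Kalawoun, *Modélisation statistique de l'état de charge des batteries électriques*, PhD thesis, Université Paris-Saclay, 2015.

[2] R. Chen, J. S. Liu, Mixture Kalman filters, *J. R. Stat. Soc. B* 62 (2000).

[3] A. Doucet, N. J. Gordon, V. Krishnamurthy, Particle filters for state estimation of jump Markov linear systems, *IEEE Trans. Signal Process.* 49 (2001).

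[4] P. Del Moral, A. Guionnet, On the stability of interacting processes with applications to filtering and genetic algorithms, *Ann. Inst. H. Poincaré Probab. Stat.* 37 (2001).

[5] R. van Handel, Uniform time average consistency of Monte Carlo particle filters, arXiv:0812.0350.

[6] N. Whiteley, Stability properties of some particle filters, arXiv:1109.6779.

[7] R. Douc, E. Moulines, J. Olsson, Long-term stability of sequential Monte Carlo methods under verifiable conditions, arXiv:1203.6898.

[8] M. Caffarel, P. Del Moral, L. de Montella, On the mathematical foundations of diffusion Monte Carlo, arXiv:2402.04642.

[9] A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models, arXiv:2612.36283.

[10] M. Gerber, Safety of particle filters: some results on the time evolution of particle filter estimates, arXiv:2503.21334.

[11] P. Del Moral, M. Gerber, A perturbation theory for Feynman–Kac models and their particle interpretations, arXiv:2610.21587.

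[12] N. Golowich et al., Reject, resample, repeat: understanding parallel reasoning in language model inference, arXiv:2603.07887.

[13] F. Cérou, P. Del Moral, A. Guyader, A nonasymptotic theorem for unnormalized Feynman–Kac particle models, *Ann. Inst. H. Poincaré Probab. Stat.* 47 (2011).

[14] Y. M. Shtarkov, Universal sequential coding of single messages, *Probl. Inf. Transm.* 23 (1987).

[15] R. Douc, O. Cappé, E. Moulines, Comparison of resampling schemes for particle filtering, *Proc. ISPA* (2005).
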